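# Scaling Limits of Wasserstein Gradient Flows on Gaussian Mixture Models: Reflected Rotations and a Sharp Convexity Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Zhao showed that the rescaled Wasserstein information matrix of a one-dimensional Gaussian mixture model (GMM) converges, as the variance vanishes, to a metric on the simplex whose mobility is the geometric mean. We ask whether the gradient flows converge too. For potential energies, the limit equation reaches the boundary of the simplex in finite time and can lose uniqueness there. In square-root variables this equation is a linear rotation. Reflecting it at the boundary gives a semigroup that contracts the Hellinger distance, is the vanishing-entropy limit, and stops after a finite time independent of the initial datum. Hellinger contraction characterizes geometric-mean metrics among all Riemannian metrics on the simplex. Our main theorem is that the GMM flows converge to this reflected rotation, for all positive initial weights, if and only if any four consecutive strictly monotone values of the potential form a convex sequence. We also prove that the associated numerical scheme converges in every dimension, uniformly in the diffusion coefficient.

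## 1. Introduction

Many evolution equations for probability densities are gradient flows of the Wasserstein metric [7]. Restricting this metric to a parametric family gives the Wasserstein information matrix (WIM) [8], and with it a finite-dimensional version of each such equation. Li and Zhao [9] studied the homogeneous GMM

$$\rho_p=\sum_{i=1}^Np_i\rho_i,\qquad \rho_i=\mathcal N(i,\sigma^2),$$

where we normalize the lattice gap to $1$. For fixed positive weights, and in the coordinates $\theta_k=p_{k+1}+\dots+p_N$, they proved that

$$\lim_{\sigma\to0}\frac{G_{kl}(p;\sigma)}{K(\sigma)}=\frac{\delta_{kl}}{\sqrt{p_kp_{k+1}}},\qquad K(\sigma)=\sqrt{2\pi^3}\,\sigma^3e^{1/(8\sigma^2)}.\tag{1.1}$$

In this scaling Wasserstein metric, the potential energy $\sum_iV_ip_i$ has the gradient flow

$$\dot p_i=\sqrt{p_ip_{i+1}}\,(V_{i+1}-V_i)-\sqrt{p_{i-1}p_i}\,(V_i-V_{i-1}).\tag{1.2}$$

Unless $V$ is constant, some weight in (1.2) vanishes in finite time. From then on (1.1) gives no information, and the right-hand side of (1.2) is not Lipschitz. This raises two questions. *How should the flow be continued once a component is empty? Do the Gaussian mixtures follow that continuation?*

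In this paper we answer both. The vector $\psi=\sqrt p$ satisfies a linear equation $\dot\psi=\Omega\psi$ with $\Omega$ skew-symmetric. We call the solution constrained to the nonnegative orthant the *reflected rotation*.

**Theorem 1 (Informal statement).** *The reflected rotation is the continuation selected by vanishing entropy, and it becomes stationary in finite time. The GMM gradient flows converge to it as $\sigma\to0$, for all positive initial weights, if and only if any four consecutive strictly monotone values of $V$ form a convex sequence.*

The criterion cannot be read off from the limit metric. It comes from weights $p_i$ that are exponentially small in $\sigma^{-2}$. Such a component compares its two neighbors through

$$(p_{i+1}/p_{i-1})^{s},\qquad s=\max\{0,\tfrac12+\sigma^2\log p_i\},$$

whereas (1.1) corresponds to $s=\frac12$. At $s=0$ only the second difference of $V$ matters. If it is negative, an empty component stays empty even when (1.2) would allow it to refill.

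Transport metrics on graphs were introduced in [3, 10, 11], and the geometric mean appears among the examples of [10]. Contraction results for their gradient flows usually concern the transport distance and require geodesic convexity, as in [4]. Our contraction is in the Hellinger distance and holds for every graph and potential. In [5, Remark 1.2], the geometric mean is set aside in favor of upwind interpolation on the ground that its flows do not enlarge supports; see also [6]. Solutions that do not spread do exist, but the reflected rotation does spread (Example 1).

Two of our tools are classical. In the continuum, transport acts isometrically on square roots of densities. This is the diffeomorphism invariance of the Fisher–Rao metric [1], and it underlies skew-symmetric schemes in fluid dynamics [12]. The reflected problem is well posed by the theory of maximal monotone operators [2]. To our knowledge, the characterization of the geometric mean, the finite stopping time and the selection criterion are new.

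Section 2 studies the limit flows on an arbitrary graph. Section 3 proves the criterion for GMMs. Section 4 gives examples and proves convergence of the scheme tested numerically in [9]. Section 5 discusses what remains open.

## 2. Gradient flows of the scaling Wasserstein metric

Let $\mathcal P_N$ be the closed probability simplex and $\mathcal P_N^\circ$ its relative interior. The Hellinger distance is $H(p,p')=|\sqrt p-\sqrt{p'}|$, where $|\cdot|$ is the Euclidean norm. Roots and squares of vectors are taken coordinatewise.

### 2.1. Square-root variables and Hellinger contraction

Let $w_{ij}=w_{ji}\ge0$, with $w_{ii}=0$, be the weights of a connected graph. The inverse of the geometric-mean metric is the matrix $L_w(p)$ given by

$$(L_w(p)\xi)_i=\sum_jw_{ij}\sqrt{p_ip_j}\,(\xi_i-\xi_j).$$

The path with unit weights gives (1.1). For $\varepsilon\ge0$, the energy $\mathcal E_\varepsilon(p)=\sum_i(V_ip_i+\varepsilon p_i\log p_i)$ has the gradient flow

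$$\dot p_i=\sum_jw_{ij}\sqrt{p_ip_j}\Big(V_j-V_i+\varepsilon\log\frac{p_j}{p_i}\Big).\tag{2.1}$$

In $\mathcal P_N^\circ$, the vector $\psi=\sqrt p$ solves $\dot\psi=B_\varepsilon(\psi)$, where

$$B_\varepsilon(\psi)_i=(\Omega\psi)_i+\varepsilon\sum_jw_{ij}\psi_j\log\frac{\psi_j}{\psi_i},\qquad \Omega_{ij}=\tfrac12w_{ij}(V_j-V_i).$$

**Theorem 2.** *Fix $\varepsilon\ge0$. Let $L(p)$ be the inverse of a smooth Riemannian metric on $\mathcal P_N^\circ$, that is, a smooth field of symmetric positive semidefinite matrices with kernel $\mathbb R\mathbf 1$. The following are equivalent.*

*(a) For every $V\in\mathbb R^N$, the Hellinger distance between any two solutions of $\dot p=-L(p)\nabla\mathcal E_\varepsilon(p)$ in $\mathcal P_N^\circ$ is nonincreasing.*

*(b) $L=L_w$ for a connected weighted graph $w$.*

No graph structure, locality or homogeneity is assumed in (a).

*Proof.* For a positive vector $\psi$ and any $\varphi$,

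$$\langle B_\varepsilon(\psi),\varphi\rangle=\langle\Omega\psi,\varphi\rangle+\varepsilon\sum_{i<j}w_{ij}(\psi_j\varphi_i-\psi_i\varphi_j)\log\frac{\psi_j}{\psi_i}.\tag{2.2}$$

In particular $\langle B_\varepsilon(\psi),\psi\rangle=0$. For positive $\psi,\varphi$ it follows that

$$\langle B_\varepsilon(\psi)-B_\varepsilon(\varphi),\psi-\varphi\rangle=-\varepsilon\sum_{i<j}w_{ij}(\psi_j\varphi_i-\psi_i\varphi_j)\log\frac{\psi_j\varphi_i}{\psi_i\varphi_j}\le0.\tag{2.3}$$

Thus (b) implies (a).

Assume (a). In square-root variables the vector field is $X_V+\varepsilon Y$, where $Y$ does not depend on $V$ and

$$X_V(\psi)_i=-\frac{(L(\psi^2)V)_i}{2\psi_i},\qquad \langle X_V(\psi),\psi\rangle=0.$$

Differentiate the squared distance at time zero, replace $V$ by $\alpha V$, and let $\alpha\to\pm\infty$. This gives

$$\langle X_V(\psi),\varphi\rangle=-\langle\psi,X_V(\varphi)\rangle$$

for all positive unit vectors $\psi,\varphi$. Letting $\varphi$ run through a basis shows that $X_V$ is the restriction of a linear map. Denote this map by $A^k$ when $V=e_k$. Then $L_{ik}=-2\psi_i(A^k\psi)_i$.

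Symmetry of $L$ gives $\psi_i(A^k\psi)_i=\psi_k(A^i\psi)_k$, which by homogeneity is an identity of quadratic polynomials. For $i\ne k$, this polynomial is divisible by both $\psi_i$ and $\psi_k$. Hence $L_{ik}=-w_{ik}\psi_i\psi_k$ with constants $w_{ik}=w_{ki}$.

The condition $L\mathbf 1=0$ gives $L_{ii}=\psi_i\sum_{k\ne i}w_{ik}\psi_k$. This is nonnegative for every positive $\psi$, so $w_{ik}\ge0$. The kernel condition makes the graph connected. ∎

### 2.2. The reflected rotation

**Definition 1.** A *reflected rotation* is a Lipschitz curve $\psi:[0,\infty)\to\mathbb R_+^N$ such that, almost everywhere,

$$\dot\psi=\Omega\psi+\lambda,\qquad\lambda_i\ge0,\qquad\lambda_i\psi_i=0.\tag{2.4}$$

We use the following standard fact [2, Lemma 2.4 and Theorem 3.1]. Let $\mathcal C$ be a closed convex cone in a Euclidean space, with normal cones $N_{\mathcal C}(x)$, and let $A$ be skew-symmetric. Then $N_{\mathcal C}-A$ is maximal monotone, and

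$$\dot x\in Ax-N_{\mathcal C}(x)\tag{2.5}$$

has a unique Lipschitz solution for each $x(0)\in\mathcal C$. Distances between solutions are nonincreasing. Since $\mathcal C$ is a cone, $|x|$ is conserved and positive multiples of solutions are solutions. Equation (2.4) is the case $\mathcal C=\mathbb R^N_+$.

For $p\in\mathcal P_N$, put $S_tp=\psi(t)^2$, where $\psi(0)=\sqrt p$.

**Theorem 3.** *For every connected weighted graph and every $V$, the following hold.*

*(i) The curve $S_tp$ solves (2.1) with $\varepsilon=0$, and $H(S_tp,S_tp')\le H(p,p')$.*

*(ii) For $\varepsilon>0$, the solution $p^\varepsilon$ of (2.1) starting at $p\in\mathcal P_N^\circ$ stays in a compact subset of $\mathcal P_N^\circ$, and*

$$H(p^\varepsilon(t),S_tp)^2\le\frac2e\,w_*\,\varepsilon t,\qquad w_*=\max_i\sum_jw_{ij}.$$

*(iii) There is $T_*=T_*(w,V)<\infty$ such that $S_t=S_{T_*}$ for all $t\ge T_*$. The map $S_{T_*}$ is a retraction onto $\{p:\Omega\sqrt p\le0\}$.*

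Part (iii) rests on the following lemma, which we prove after the theorem.

**Lemma 1.** *Let $\mathcal C=U\times\mathbb R_+^m$, where $U$ is a Euclidean space. If every solution of (2.5) converges as $t\to\infty$, then there is $T$ such that every solution is constant on $[T,\infty)$.*

*Proof of Theorem 3.* (i) Multiply the $i$-th equation in (2.4) by $2\psi_i$, and use the contraction property of (2.5).

(ii) At an index minimizing $V_i+\varepsilon\log p_i$ we have $\dot p_i\ge0$. This minimum is therefore nondecreasing, which proves the first assertion.

Put $\psi=\sqrt{p^\varepsilon}$ and $\varphi=\sqrt{S_tp}$. By (2.2) and (2.4),

$$\frac d{dt}\langle\psi,\varphi\rangle\ge\varepsilon\sum_{i<j}w_{ij}(\psi_j\varphi_i-\psi_i\varphi_j)\log\frac{\psi_j}{\psi_i}.$$

Each summand is symmetric in $i,j$. If $\psi_j\ge\psi_i$, it is at least

$$-w_{ij}\psi_i\varphi_j\log(\psi_j/\psi_i)\ge-w_{ij}\psi_j\varphi_j/e.$$

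Hence the derivative is at least $-\varepsilon w_*/e$. Now use $H^2=2-2\langle\psi,\varphi\rangle$.

(iii) Along a reflected rotation,

$$\frac d{dt}\sum_iV_i\psi_i^2=-\sum_{i<j}w_{ij}(V_i-V_j)^2\psi_i\psi_j.\tag{2.6}$$

Let $z$ be a limit point of $\psi(t)$ as $t\to\infty$. By continuous dependence, the energy is constant along the trajectory $z(t)$ starting at $z$. Thus $\Omega_{ij}z_i(t)z_j(t)=0$ for all $i,j$, so each $z_i(t)^2$ is constant. Since $z$ is stationary, $|\psi(t)-z|$ is nonincreasing, and $\psi(t)\to z$. Lemma 1 now gives $T_*$.

Finally, $z\ge0$ is stationary exactly when $\Omega z\le0$. The condition $z_i(\Omega z)_i=0$ is then automatic, because $\langle z,\Omega z\rangle=0$. ∎

*Proof of Lemma 1.* We use induction on $\dim U+m$, the case of dimension zero being trivial. By homogeneity it suffices to treat unit initial vectors.

Let $z$ be a stationary unit vector. Then $Az=-\lambda^*$, where $\lambda^*\in\{0\}\times\mathbb R^m_+$ and $\lambda_i^*z_i=0$. Split the $m$ constrained indices into $P=\{i:z_i>0\}$, $Z=\{i:\lambda^*_i>0\}$, and the remaining set $Q$.

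Choose $\eta>0$ so small that, on the ball $|x-z|\le\eta$, we have $x_i>0$ for $i\in P$ and $(Ax)_i\le-\eta$ for $i\in Z$. A solution starting in this ball stays in it, and its $Z$-coordinates vanish from time $1$ on.

Let $U'$ be the orthogonal complement of $z$ in $U\times\mathbb R^P$. Put $\mathcal C'=U'\times\mathbb R_+^Q$, and let $A'$ be the compression of $A$ to $U'\times\mathbb R^Q$. This defines a problem of the same type in smaller dimension.

Consider a curve in $\mathcal C$ that lies in the ball and has vanishing $Z$-coordinates. Write it as $x=\alpha z+u$ with $u\in\mathcal C'$. Since $Az$ is supported on $Z$, we have $\langle z,Ax\rangle=0$, and $Ax$ agrees with $A'u$ outside $Z$. On $Z$, the required multipliers $-(Ax)_i$ are positive. Therefore $x$ solves (2.5) if and only if $\alpha$ is constant and

$$\dot u\in A'u-N_{\mathcal C'}(u).$$

In particular, each reduced solution with $|u|\le\eta$ gives a solution $z+u$ of (2.5), and so it converges. By homogeneity all reduced solutions converge. By induction they are all constant after some time $T'$. Every solution of (2.5) starting in the ball is thus constant after time $1+T'$.

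Each unit solution converges to a stationary unit vector, so at some time it lies in the interior of such a ball. Nearby solutions lie in the ball at the same time. Compactness of the set of unit vectors in $\mathcal C$ finishes the proof. ∎

By (2.6), stationary states lie on the boundary of $\mathcal P_N$ when $V$ is not constant. Theorem 3(iii) then shows that every trajectory reaches the boundary in finite time.

## 3. The scaling limit of gradient flows in Gaussian mixture models

In this section $w$ is the path with unit weights, and $D_k=V_{k+1}-V_k$. Terms with indices outside the lattice are omitted.

### 3.1. The model and the main theorem

Let $\Phi$ be the standard normal distribution function. The WIM of the GMM is [9]

$$G_{kl}(p)=\int_{\mathbb R}\frac{F_kF_l}{\rho_p}\,dx,\qquad F_k(x)=\Phi\Big(\frac{x-k}\sigma\Big)-\Phi\Big(\frac{x-k-1}\sigma\Big),$$

for $1\le k,l<N$. The functions $F_k$ are positive and linearly independent, and each has integral $1$. Each $F_k^2/\rho_i$ is integrable. Hence $G(p)$ is finite, continuous and positive definite for all nonzero $p\in\mathbb R_+^N$. As a quadratic form it decreases in each $p_i$. Put $g=G/K(\sigma)$.

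Since $G$ is finite on the boundary of the simplex, the constraint $p\ge0$ is part of the definition of the flow.

**Definition 2.** A *GMM gradient flow* of $\sum_iV_ip_i$, with time measured in units of $K(\sigma)$, is a Lipschitz curve $p^\sigma:[0,\infty)\to\mathcal P_N$ that satisfies, almost everywhere,

$$\dot p_i=J_i-J_{i-1},\qquad\sum_lg_{kl}(p)J_l=D_k+\lambda_k-\lambda_{k+1},\qquad\lambda_i\ge0,\quad\lambda_ip_i=0.\tag{3.1}$$

Here $J_k=-\dot\theta_k$ is the flux from $k+1$ to $k$, and $J_0=J_N=0$.

Such curves exist for every initial point. Indeed, given $p^n$ and a step $\tau$, let $p^{n+1}$ minimize $(2\tau)^{-1}|p-p^n|^2_{g(p^n)}+V\cdot p$ over $\mathcal P_N$. The discrete fluxes and multipliers are bounded uniformly in $\tau$. Along a subsequence, the curves converge locally uniformly and the fluxes and multipliers converge weakly-*, which gives (3.1). The results below hold for any choice of solutions.

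**Condition (C).** Whenever $V_k,V_{k+1},V_{k+2},V_{k+3}$ is strictly monotone, we have $V_{i-1}+V_{i+1}\ge2V_i$ for $i=k+1$ and $i=k+2$.

Every convex sequence satisfies (C).

**Theorem 4.** *Let $p^\sigma$ be GMM gradient flows with a common initial point $p^0\in\mathcal P_N^\circ$.*

*(i) Every sequence $\sigma\to0$ has a subsequence along which $p^\sigma$ converges locally uniformly to a solution of (1.2).*

*(ii) If (C) holds, then $p^\sigma(t)\to S_tp^0$ locally uniformly on $[0,\infty)$, for every $p^0\in\mathcal P_N^\circ$.*

*(iii) If (C) fails, there is a nonempty open set of $p^0\in\mathcal P_N^\circ$ for which no subsequence converges to $S_tp^0$.*

The proof has two ingredients. The first identifies the limit equation on the closed simplex. The second describes a nearly empty component between two occupied ones. Below, $\sigma$ is sufficiently small. The constants $c,C>0$ and all error terms are uniform in time and in the weights, within the stated ranges.

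**Proposition 1 (Fluxes).** *The fluxes in (3.1) are bounded uniformly in $\sigma$, and*

$$\operatorname*{ess\,sup}_{t\ge0}\big|J_k-\sqrt{p_kp_{k+1}}\,D_k\big|\to0.$$

**Proposition 2 (Boundary layer).** *Fix $1<i<N$ and $\delta>0$. Write $(a,q,b)=(p_{i-1},p_i,p_{i+1})$, $D_-=D_{i-1}$ and $D_+=D_i$. At almost every time at which $a,b\ge\delta$,*

$$\dot q=m\Big[D_+r-D_-+(1+r)\lambda_i+O(e^{-c/\sigma^2})\Big],\tag{3.2}$$

*where $m,r>0$ depend on $p$ and $\sigma$ and have the following properties.*

*(a) $m\ge c\sigma^2q^{3/4}$. If $q\ge\sigma^{24}$, then also $m\ge c\sqrt q$.*

*(b) $r=(b/a)^s+o(1)$, where $s=\max\{0,\frac12+\sigma^2\log q\}\in[0,\frac12]$, with $s=0$ at $q=0$.*

*(c) If $b\ge a+\delta$, then $r\ge1+c\sigma^3$.*

### 3.2. Proof of Theorem 4

Part (i) follows from Proposition 1 and the Arzelà–Ascoli theorem.

Let $p$ be any subsequential limit. Put $\psi=\sqrt p$ and

$$\beta_i=(\Omega\psi)_i=\tfrac12(D_i\psi_{i+1}-D_{i-1}\psi_{i-1}).$$

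We have $\dot\psi_i=\beta_i$ wherever $\psi_i>0$. Hence $\psi$ is Lipschitz, and $\dot\psi_i=0$ almost everywhere on $\{\psi_i=0\}$.

Call a time *bad for $i$* if $\psi_i=0<\beta_i$ at that time. On an interval without bad times, $\psi$ satisfies (2.4). Conversely, if (2.4) holds on $[0,t]$ with $t>0$, then $t$ is not bad. Indeed, $\beta_i(t)>0$ forces $\psi_i$ to increase strictly just before $t$.

*Proof of (ii).* Suppose that bad times exist, and let $t_0$ be their infimum. Then $t_0>0$, and $t_0$ is not bad by the preceding observation. Some index $i$ therefore has bad times decreasing to $t_0$. It follows that

$$\psi_i(t_0)=\beta_i(t_0)=0.$$

*Step 1: the site $i$ lies on a slope.* If no neighbor of $i$ has a larger value of $V$, then $\beta_i\le0$ at all times. If no neighbor has a smaller value, then $p_i$ is nondecreasing and stays positive. Both cases are impossible. After reflecting the lattice if necessary, we have $D_-,D_+>0$.

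*Step 2: both neighbors are occupied at $t_0$.* Since $\beta_i(t_0)=0$, they are both occupied or both empty. Suppose they are empty. Let $n$ be maximal with $V_i<V_{i+1}<\dots<V_n$.

If $i<k<n$ and $\psi_{k-1}(t_0)=\psi_k(t_0)=0$, then $\psi_{k+1}(t_0)=0$, because $t_0$ is not bad for $k$. By induction, $p_{i+1}+\dots+p_n$ vanishes at $t_0$. Its derivative is

$$\sqrt{p_np_{n+1}}\,D_n-\sqrt{p_ip_{i+1}}\,D_i\le0.$$

Hence $\psi_{i+1}=0$ and $\beta_i\le0$ after $t_0$, a contradiction.

*Step 3: $D_+\ge D_-$.* Suppose that $V_{i-1}<V_i<V_{i+1}$ does not extend to four consecutive strictly increasing values. Then $p_{i+1}$ is nonincreasing and $p_{i-1}$ is nondecreasing. This again gives $\beta_i\le0$ after $t_0$. So the extension exists, and (C) gives $D_+\ge D_-$.

*Step 4: the component refills.* Take a time $t_1$ that is bad for $i$ and so close to $t_0$ that both neighbors are occupied. For suitable $h,\delta>0$ and all small $\sigma$ in the subsequence, the weights of $p^\sigma$ satisfy

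$$a,b\ge\delta,\qquad D_+\sqrt{b/a}\ge D_-+\delta\qquad\text{on }[t_1-h,t_1].$$

If $D_+>D_-$, then

$$D_+(b/a)^s\ge\min\{D_+,D_+\sqrt{b/a}\}\ge D_-+c.$$

If $D_+=D_-$, then $b\ge a+\delta$ after decreasing $\delta$, and Proposition 2(c) applies. In both cases the bracket in (3.2) is at least $c\sigma^3$. When $q\ge\sigma^{24}$ we have $s=\frac12+o(1)$, so the bracket is at least $c$.

Thus $q$ is strictly increasing on this interval, and

$$\dot q\ge c\sigma^5q^{3/4},\qquad\qquad \dot q\ge c\sqrt q\quad\text{when }q\ge\sigma^{24}.$$

By the first inequality, $q^{1/4}$ exceeds $\sigma^6$ within time $O(\sigma)$. The second then gives $\sqrt{q(t_1)}\ge c(h-O(\sigma))$. This contradicts $p_i(t_1)=0$.

There are therefore no bad times, and every subsequential limit equals $S_tp^0$. ∎

*Proof of (iii).* After reflecting the lattice if necessary, there is an index $i$ such that $0<D_+<D_-$ and at least one of $D_{i-2},D_{i+1}$ is positive. We first show that every limit $p$ has the following property.

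> **Locking.** If $p_i(t_1)=0$, $\beta_i(t_1)<0$, and both neighbors of $i$ are occupied on $[t_1,t_2]$, then $p_i=0$ on $[t_1,t_2]$.

On a short interval $[t_1,t_1+h]$, independent of $\sigma$, we have

$$D_+(b/a)^s\le\max\{D_+,D_+\sqrt{b/a}\}\le D_--c.$$

While $q>0$ the multiplier $\lambda_i$ vanishes, so $\dot q\le-cm$. Since $q(t_1)\to0$, Proposition 2(a) shows that $q$ vanishes at some time $t_1+o(1)$.

On all of $[t_1,t_2]$, the condition $0<q\le e^{-1/(2\sigma^2)}$ implies $s=0$. The bracket in (3.2) is then $D_+-D_-+o(1)<0$. Hence $q$ cannot leave zero, which proves locking.

Now let $\Omega'$ be $\Omega$ with its $i$-th row and column replaced by zero, and write $\beta(z)=(\Omega z)_i$. Then

$$\beta(\Omega'z)=\tfrac14\big(D_iD_{i+1}z_{i+2}+D_{i-1}D_{i-2}z_{i-2}\big).$$

At least one coefficient here is positive. We can therefore choose a unit vector $z$ with $z_i=0$, all other coordinates positive, $\beta(z)=0$ and $\beta(\Omega'z)>0$.

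For small $h>0$, the curve $\zeta(t)=e^{t\Omega'}z$, $|t|\le h$, keeps those other coordinates positive, and

$$\beta(\zeta(-h))<0<\beta(\zeta(h)).$$

For small $t_1>0$, the vector $e^{-t\Omega}\zeta(-h)$ is strictly positive for $0<t\le t_1$. Take $\sqrt{p^0}=e^{-t_1\Omega}\zeta(-h)$.

Every limit starting at $p^0$ follows the free rotation until it reaches $\zeta(-h)$ at time $t_1$. By locking, it then follows $\zeta$ until time $t_1+2h$. That time is bad for $i$, so the limit is not the reflected rotation. The boundary is reached transversally and all the inequalities used are strict, so the same conclusion holds for nearby initial points. ∎

**Remark 1 (Potentials on the line).** A function $V$ on $\mathbb R$ gives values $V_i^\sigma=\int V\rho_i$ that depend on $\sigma$. If $V^\sigma$ converges as $\sigma\to0$, the proof applies to the limit vector, with one proviso. In the case $D_+=D_-$ of Step 4, it needs $D^\sigma_+\ge D^\sigma_-$. Gaussian convolution preserves convexity, so (ii) holds for every convex function $V$ of polynomial growth.

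**Remark 2 (Order of limits).** Suppose we add $\varepsilon\int\rho_p\log\rho_p$ to the energy. Up to a constant independent of $i$, the $p_i$-derivative of this entropy is

$$\log p_i+\int\rho_i\log\frac{\rho_p}{p_i\rho_i}.$$

Since $\log(1+y)\le\sqrt y$, the integral lies between $0$ and $e^{-1/(8\sigma^2)}\sum_j\sqrt{p_j/p_i}$. Together with Lemma 2 below, this shows that the GMM vector field converges to that of (2.1), locally uniformly in $\mathcal P_N^\circ$. By Theorem 3(ii), letting first $\sigma\to0$ and then $\varepsilon\to0$ gives $S_tp^0$ for every $V$. Condition (C) therefore says exactly when a vanishing amount of entropy leaves the scaling limit unchanged.

### 3.3. Proofs of the propositions

The Gaussian tail bound $1-\Phi(y)\le2\Phi'(y)$, valid for $y\ge0$, gives

$$\sum_{k<n}F_k\le2\sigma\rho_n\ \text{ on }[n,\infty),\qquad\sum_{l\ge n}F_l\le2\sigma\rho_n\ \text{ on }(-\infty,n].\tag{3.3}$$

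We need a version of (1.1) that allows the other weights to vanish. Part (b) below is the Laplace computation of [9], made uniform.

**Lemma 2.** *For $p\in[0,2]^N$, the following hold.*

*(a) If $k<n\le l$ and $p_n>0$, then $0\le G_{kl}(p)\le4\sigma/p_n$.*

*(b) $g_{kk}(p)\sqrt{p_kp_{k+1}}\to1$, uniformly subject to $p_k,p_{k+1}\ge\sigma^{24}$.*

*Proof.* For (a), split the integral at $n$, and use (3.3), $\rho_p\ge p_n\rho_n$ and $\int F_k=\int F_l=1$.

For (b), the complement of $[k,k+1]$ contributes at most $2\sigma^2(p_k^{-1}+p_{k+1}^{-1})$ to $G_{kk}$, by (3.3). This is negligible. Inside the interval, write $x=k+\frac12+u$ and $\ell=\frac12\log(p_k/p_{k+1})=O(|\log\sigma|)$. Then

$$\frac{\sqrt{p_kp_{k+1}}}{K(\sigma)\,(p_k\rho_k+p_{k+1}\rho_{k+1})}=\frac{e^{u^2/(2\sigma^2)}}{2\pi\sigma^2\cosh\big(u/(2\sigma^2)-\ell\big)}.$$

For $\sigma^{3/2}\le|u|\le\frac12$, the inequality $u^2\le|u|/2$ bounds this expression by $\sigma^{-2}e^{|\ell|}e^{-1/(4\sqrt\sigma)}=o(1)$.

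For $|u|\le\sigma^{3/2}$, each of $F_k$, $e^{u^2/(2\sigma^2)}$ and $\rho_p/(p_k\rho_k+p_{k+1}\rho_{k+1})$ tends uniformly to $1$. Substitute $y=u/(2\sigma^2)-\ell$ and use $\int_{\mathbb R}dy/\cosh y=\pi$. ∎

*Proof of Proposition 1.* Almost everywhere, $\dot p_i=0$ on $\{p_i=0\}$, so $\lambda\cdot\dot p=0$. Multiplying the middle equation of (3.1) by $J_k$ and summing gives $J\cdot g(p)J=J\cdot D$.

Fix $\delta\in(0,1]$ and put $M_k=\sqrt{(p_k+\delta)(p_{k+1}+\delta)}\le2$. By monotonicity and Lemma 2, for small $\sigma$,

$$g(p)\ge g(p+\delta\mathbf 1)\ge\tfrac12\operatorname{diag}(M_k^{-1}).$$

The Cauchy–Schwarz inequality now gives $\sum_kJ_k^2/M_k\le8|D|^2$. In particular $|J|\le4|D|$.

If $\min\{p_k,p_{k+1}\}<\delta$, then $M_k\le2\sqrt\delta$. Both $J_k$ and $\sqrt{p_kp_{k+1}}D_k$ are then $O(\delta^{1/4})$. Otherwise $\lambda_k=\lambda_{k+1}=0$, and the $k$-th equation of (3.1), with Lemma 2, gives $J_k=\sqrt{p_kp_{k+1}}D_k+o(1)$. Let $\sigma\to0$ and then $\delta\to0$. ∎

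*Proof of Proposition 2.* Translate the site $i$ to the origin, so that the three components are $\rho_{-1},\rho_0,\rho_1$. Label the two adjacent edges by $-$ and $+$. Then $F_-(x)=F_+(-x)$, and $F:=F_++F_-$ is even.

*The equation.* Every other edge is separated from these two by a site of weight at least $\delta$. By Lemma 2(a) and the bound on $J$,

$$\begin{aligned}g_{++}J_++g_{+-}J_-&=D_++\lambda_i+O(e^{-c/\sigma^2}),\\ g_{+-}J_++g_{--}J_-&=D_--\lambda_i+O(e^{-c/\sigma^2}).\end{aligned}$$

Define

$$R_\pm=g_{\pm\pm}+g_{+-},\qquad r=\frac{R_-}{R_+},\qquad m=\frac{R_+}{g_{++}g_{--}-g_{+-}^2}\ge\frac1{g_{--}}.$$

Solving for $\dot q=J_+-J_-$ gives (3.2), once we know from (b) that $r$ is bounded.

*Reduction to three components.* Put

$$\varrho=a\rho_{-1}+q\rho_0+b\rho_1,\qquad I_\pm=\int_{-1}^1\frac{F_\pm F}{\varrho}\,dx.$$

On $[-1,1]$ we have $\varrho\le\rho_p\le(1+\delta^{-1}e^{-1/(2\sigma^2)})\varrho$. By (3.3),

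$$\int_{|x|>1}\frac{F^2}{\rho_p}\,dx\le\frac{4\sigma^2}\delta.\tag{3.4}$$

Moreover $R_\pm\ge g_{\pm\pm}(\mathbf 1)\ge\frac12$. Since $K(\sigma)R_\pm=\int F_\pm F/\rho_p$, it follows that

$$r=\big(1+O(e^{-c/\sigma^2})\big)\,I_-/I_+.\tag{3.5}$$

*Proof of (a).* The second bound follows from Lemma 2(b). For the first, assume $q>0$. On $\frac12\le|x|\le1$ we have $\varrho\ge\delta\rho_1(\frac12)$. On $|x|\le\frac12$,

$$\varrho(x)\ge(\delta\rho_1(|x|))^{1/4}(q\rho_0(x))^{3/4}\ge\delta q^{3/4}\rho_1(\tfrac12),$$

because $\frac14(1-|x|)^2+\frac34x^2\le\frac14$ there. Since $1/\rho_1(\frac12)=K(\sigma)/(\pi\sigma^2)$, these bounds and (3.4) give $g_{--}\le C\sigma^{-2}q^{-3/4}$.

*Proof of (b).* Put $\kappa=\rho_1(s)$. The definition of $s$ ensures that $q\rho_0\le\rho_1$ on $[s,1]$, with equality at $s$ when $s>0$. Using an outer component for $|x|\ge s$, and the middle one for $|x|<s$, we obtain

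$$\varrho(x)\ge\delta\kappa\,e^{(|x|-s)^2/(2\sigma^2)},\qquad|x|\le1.\tag{3.6}$$

On the window $W=[s+\sigma^2,s+2\sigma^2]$ we have

$$\varrho(\pm x)\le3\rho_1(x)\le3e^2\kappa.\tag{3.7}$$

Furthermore, $F\ge F_+\ge\frac13$ on $[0,1]$, and $\varrho(-x)\ge\delta\varrho(x)$. Hence

$$I_+\ge\frac{c\sigma^2}\kappa,\qquad\int_{-1}^1\frac{dx}\varrho\le CI_+.\tag{3.8}$$

Fix $\eta>0$. By (3.6) and (3.8), the region $\big||x|-s\big|\ge\eta$ contributes $o(I_+)$ to $\int_{-1}^1dx/\varrho$. Also, $F_+\to0$ uniformly on $x\le-\eta$. Thus the probability measure

$$\nu(dx)=\frac{F_+F}{I_+\varrho}\,\mathbf 1_{[-1,1]}\,dx$$

gives mass $1-o(1)$ to $\{|x-s|\le3\eta\}$, uniformly in the weights.

We compare $I_-$ with $I_+$ by an exact reflection. Write

$$\varrho(x)=\rho_0(x)\Big[q+e^{-1/(2\sigma^2)}\big(be^{x/\sigma^2}+ae^{-x/\sigma^2}\big)\Big].$$

The bracket is invariant under $x\mapsto-x-\tau$, where $\tau=\sigma^2\log(b/a)=O(\sigma^2)$. Therefore

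$$\frac1{\varrho(-x-\tau)}=\frac{(b/a)^{x+\tau/2}}{\varrho(x)}.$$

Restrict the integral $I_-$ to $[-\frac34,\frac34]$, at a cost $o(I_+)$, and make this substitution. We get

$$I_-=\int_{|x+\tau|\le3/4}(F_+F)(x+\tau)\,\frac{(b/a)^{x+\tau/2}}{\varrho(x)}\,dx+o(I_+).$$

Since $|(F_+F)'|\le C/\sigma$, removing $\tau$ from the integrand costs $O(\sigma I_+)$, by (3.8). Restoring the domain $[-1,1]$ costs $o(I_+)$. Consequently

$$\frac{I_-}{I_+}=\int(b/a)^x\,\nu(dx)+o(1)=(b/a)^s+o(1),$$

and (3.5) proves (b).

*Proof of (c).* Pairing $x$ with $-x$ gives the identity

$$I_--I_+=(b-a)\int_0^1\frac{(F_+-F_-)\,F\,(\rho_1-\rho_{-1})}{\varrho(x)\varrho(-x)}\,dx.$$

The integrand is nonnegative. On $W$ we have $F\ge\frac13$, $\rho_1-\rho_{-1}\ge(1-e^{-2})\rho_1$, and

$$F_+-F_-\ge2\Phi(\sigma)-1-\Phi\big(-1/(4\sigma)\big)\ge c\sigma.$$

With (3.7) and $b-a\ge\delta$, this gives $I_--I_+\ge c\sigma^3/\kappa$. By (3.6), $I_+\le2/(\delta\kappa)$. Now (3.5) proves (c). ∎

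## 4. Examples and numerical schemes

### 4.1. Linear potentials

**Example 1 (Three components).** Take $V=(0,1,2)$. Starting from uniform weights,

$$\psi_2=\frac{\cos(t/\sqrt2)}{\sqrt3},\qquad\psi_{1},\psi_3=\frac1{\sqrt3}\pm\frac{\sin(t/\sqrt2)}{\sqrt6}.$$

The flow stops at time $\pi/\sqrt2$, at the point $(\frac12+\frac{\sqrt2}3,\,0,\,\frac12-\frac{\sqrt2}3)$.

Starting from $(0,0,1)$, the constant curve solves (1.2). The reflected rotation is a different solution,

$$\psi(t)=\Big(\sin^2\frac t{2\sqrt2},\ \frac1{\sqrt2}\sin\frac t{\sqrt2},\ \cos^2\frac t{2\sqrt2}\Big),\qquad0\le t\le\sqrt2\,\pi,$$

which moves all the mass to the first site.

**Example 2 (Stopping far from the minimum).** Take $V_i=i$, uniform initial weights, and $N$ divisible by $16$. By telescoping, $\sum_{i\text{ odd}}(\Omega\psi)_i=\psi_N/2\ge0$. Hence $\sum_{i\text{ odd}}\psi_i\ge\sqrt N/2$ at all times.

The final state satisfies $\Omega\psi\le0$, which forces $\psi_2=\psi_4=\dots=0$. By Cauchy–Schwarz, it has at least $N/4$ occupied odd sites. The odd sites up to $N/8$ contribute at most $\sqrt N/4$ to the sum above. A second application of Cauchy–Schwarz shows that at least $1/8$ of the mass stops beyond site $N/8$.

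By Theorem 4(ii), the GMM flow approaches this comb on the time scale $K(\sigma)$, although $(1,0,\dots,0)$ is the only local minimizer of the energy.

### 4.2. Convergence of the scheme

Let $x_i$ be the points of the periodic grid of mesh $h$ on $\mathbb T^n$, with $w_{ij}=h^{-2}$ for nearest neighbors. Let $V$ be a smooth function on $\mathbb T^n$, and put $V_i=V(x_i)$.

Write $S^{\varepsilon,h}_t$ for the flow of (2.1). For $\varepsilon=0$ this means the reflected rotation. For $\varepsilon>0$, Theorems 2 and 3(ii) let us extend the flow by continuity to the closed simplex. When $V=0$, $\varepsilon=1$ and $n\le2$, this is the semi-discrete heat scheme of [9]. Let $\Pi_h$ send a density to its masses on the cubes centered at the $x_i$.

**Theorem 5.** *Let $\rho^\varepsilon$ solve $\partial_t\rho=\nabla\cdot(\rho\nabla V)+\varepsilon\Delta\rho$ with an initial probability density $\rho^{\rm in}\in L^1(\mathbb T^n)$. For each $T<\infty$,*

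$$\sup_{0\le\varepsilon\le1}\ \sup_{t\le T}\ H\big(S_t^{\varepsilon,h}\Pi_h\rho^{\rm in},\ \Pi_h\rho^\varepsilon(t)\big)\to0\qquad\text{as }h\to0.$$

*If $\rho^{\rm in}$ is smooth and positive, this quantity is $O(h^2)$.*

*Proof.* First let $\rho^{\rm in}$ be smooth and positive. Apply the maximum principle to the equation and to its spatial derivatives. This bounds $\rho^\varepsilon$ away from zero, and bounds it in $C^4$, uniformly for $\varepsilon\le1$ and $t\le T$.

With $u=\sqrt{\rho^\varepsilon}$ and $f=V+\varepsilon\log\rho^\varepsilon$, the equation reads $\partial_tu=\nabla u\cdot\nabla f+\frac12u\Delta f$. For $\varphi_i=h^{n/2}u(x_i)$, Taylor expansion gives

$$B_\varepsilon(\varphi)_i=\frac{h^{n/2}}{2h^2}\sum_{j\sim i}u(x_j)\big(f(x_j)-f(x_i)\big)=\dot\varphi_i+O(h^{n/2+2}).$$

Hence $|\dot\varphi-B_\varepsilon(\varphi)|=O(h^2)$. The midpoint rule also gives $|\varphi-\sqrt{\Pi_h\rho^\varepsilon}|=O(h^2)$.

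Let $\psi$ be the square root of the discrete solution. Use (2.3) when $\varepsilon>0$, and use skew-symmetry together with $\langle\lambda,\psi-\varphi\rangle\le0$ when $\varepsilon=0$. In both cases

$$|\psi(t)-\varphi(t)|\le|\psi(0)-\varphi(0)|+Cth^2,$$

which proves the rate.

For general data, approximate $\rho^{\rm in}$ in $L^1$ by smooth positive probability densities. The linear equation and $\Pi_h$ contract the $L^1$ distance, the discrete flow contracts $H$, and $H^2$ is at most the $\ell^1$ distance. The approximation error is therefore small uniformly in $h$, $\varepsilon$ and $t$. ∎

## 5. Discussion

The geometric mean found by Li and Zhao has an intrinsic description. It gives the only Riemannian metrics on the simplex whose drift–diffusion flows all contract the Hellinger distance. This property yields a canonical continuation of potential flows along the boundary, and it makes the associated numerical scheme stable. Gaussian mixtures follow that continuation for all positive initial weights exactly under Condition (C).

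Several questions remain open. When (C) fails, we proved locking but did not identify the limit for all times. That would require a version of Proposition 2 for several adjacent empty components, as would the treatment of initial data on the boundary. The stopping time in Theorem 3 comes from a compactness argument, and we have no explicit bound for it. Finally, our results concern the time scale $K(\sigma)$, and they do not describe the slower motion by which a Gaussian mixture leaves the comb of Example 2.
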